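# Which Perturbations of Convex Constraints Preserve Exact Penalty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski proved that the generalized exact penalty property of a problem with one convex constraint satisfying Slater's condition survives small Lipschitz perturbations of that constraint. We determine when the Lipschitz condition is necessary. Our perturbations are continuous, are bounded on bounded sets, and enter with small coefficients of either sign. In any Banach space, a perturbation which can be admitted in Zaslavski's theorem for all of its data must be Lipschitz on bounded sets. If only Lipschitz objective functions are considered, this converse holds exactly in reflexive spaces. If the convex constraints are moreover continuous, it holds exactly in finite-dimensional spaces. For this last class of problems, every infinite-dimensional space carries an admissible perturbation which is not Hölder continuous on any ball.

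*Keywords:* Approximate solution, exact penalty, Lipschitz perturbation, reflexive space, Slater's condition

*Mathematics Subject Classification:* 49M30, 90C31, 46B10

## 1. Introduction

Exact penalization, which goes back to Eremin [8] and Zangwill [19], replaces a problem

$$(P)\qquad f(x)\to\min\quad\text{subject to } g_i(x)\le c_i,\quad i=1,\dots,n,$$

on a Banach space $X$ by the unconstrained minimization of

$$f(x)+\lambda\sum_{i=1}^n\max\{g_i(x)-c_i,0\}$$

with a fixed coefficient $\lambda$. Accounts of the theory can be found in [2, 5]. Since minimizers need not exist in infinite dimensions, Zaslavski [20, 21] works with the *generalized exact penalty property*: good approximate minimizers of the penalized function lie near good approximate solutions of $(P)$.

The starting point of [21] is a convex constraint system with a Slater point, together with a class of coercive objective functions which covers both convex and Lipschitz ones. It is shown there that one coefficient serves all convex constraint systems uniformly close to the given one. For $n=1$ the constraint may also be changed by a small function with a small Lipschitz constant [21, Theorem 4.1]. Problems with locally Lipschitz data are treated in [22].

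Sharp results are known for related properties. Radius theorems for metric regularity are proved in [6, 9], and the stability of convex error bounds is characterized in [12, 13, 17]. These works fix a class of perturbations, such as linear, convex, calm or Lipschitz ones, and ask how large a member of the class must be to do harm.

We ask for the class itself. Call a continuous function $q$, bounded on bounded sets, *harmless* if the stability theorem of [21] remains true when small positive or negative multiples of $q$ may also be added to the constraints. Must a harmless function be Lipschitz on bounded sets? We obtain the following answers.

| Objective functions | Unperturbed convex constraints | Spaces in which the answer is yes |
|---|---|---|
| all those of [21] | lower semicontinuous | all Banach spaces |
| Lipschitz | lower semicontinuous | exactly the reflexive spaces |
| Lipschitz | continuous | exactly the finite-dimensional spaces |

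In each row $q$ is required to be harmless for all data of the indicated kind. The first row shows that, in the generality of [21], the Lipschitz norm cannot be replaced by a weaker one. The other two rows identify the spaces in which non-Lipschitz perturbations become admissible for more regular data. In the last row the examples can violate any prescribed modulus of continuity on every ball. To our knowledge, neither the converse statements nor the examples were known.

To prove a converse we must start from an arbitrary non-Lipschitz function and build one convex constraint, with one Slater point, near which the perturbation defeats every penalty coefficient. The examples exploit the possibility of moving towards the feasible set along directions in which the perturbation varies slowly.

Moving towards a Slater point is a classical device [16], and our use of Ekeland's principle [7] follows [21]. The examples rest on James's sequences [11] and on the Josefson–Nissenzweig theorem. For other classifications of Banach spaces by the behavior of convex and d.c. functions see [1, 10]; weak* null sequences are used for this purpose in [1].

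## 2. Preliminaries and the main results

Throughout, $X$ is a real Banach space, $B(x,r)$ is a closed ball, $d(x,A)$ is the distance from $x$ to $A$, and $s^+=\max\{s,0\}$.

We first recall the setting of [21]. A *system* consists of the following data.

* Convex lower semicontinuous functions $f_1,\dots,f_n:X\to\mathbb R\cup\{\infty\}$, real numbers $\bar c_0,\bar c_1,\dots,\bar c_n$, and a point $\theta$ with $F(\theta)<0$, where $F=\max_{1\le i\le n}(f_i-\bar c_i)$.
* A function $\phi:X\to\mathbb R$, bounded below, with $\phi(x)\to\infty$ as $\|x\|\to\infty$, and a number $M_0>\|\theta\|+4$ such that $\phi(x)>\bar c_0+4$ whenever $\|x\|\ge M_0-4$. We write $B^o=\{x:\|x\|<M_0\}$.
* A convex set $X_0$ with $\theta\in X_0\subset B^o$ and a function $h:B^o\times X_0\to\mathbb R\cup\{\infty\}$. For $y\in X_0$ the function $h(\cdot,y)$ is convex and vanishes at $y$. For $z\in X_0$ we have $\sup_{y\in X_0}h(z,y)<\infty$.

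The set $\mathcal A$ of objective functions of the system consists of the lower semicontinuous $f:X\to\mathbb R\cup\{\infty\}$ such that $f\ge\phi$, $f(\theta)\le\bar c_0$, $\operatorname{dom}f\cap B^o\subset X_0$, and, for every $y\in\operatorname{dom}f\cap B^o$,

$$f(z)-f(y)\le h(z,y)\quad\text{for all $z$ near $y$}.\tag{1}$$

The constant $M_1$ of [21] has been absorbed into $h$.

The system has *Lipschitz objectives* if $X_0=B^o$ and $h(z,y)=M_1\|z-y\|$ for some $M_1>0$, as in [21, Example 2.1]. It has *continuous constraints* if all $f_i$ are finite and continuous on $X$.

Put $D_i=\operatorname{dom}f_i\cap B^o$ and let $\Delta>0$. Let $\mathcal V(i,\Delta)$ be the set of convex lower semicontinuous $g$ with $\operatorname{dom}g\cap B^o=D_i$ and $|g-f_i|\le\Delta$ on $D_i$. Let $\mathcal U(i,\Delta)\supset\mathcal V(i,\Delta)$ be the set of lower semicontinuous $g$ for which there is a convex $\tilde g$ such that

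* $\operatorname{dom}g\cap B^o=\operatorname{dom}\tilde g\cap B^o=D_i$;
* $|\tilde g-f_i|\le\Delta$ and $|g-\tilde g|\le\Delta$ on $D_i$;
* $g-\tilde g$ is $\Delta$-Lipschitz on $D_i$.

A *perturbation family* is a nonempty set $Q$ of continuous functions $X\to\mathbb R$ which is uniformly bounded on each bounded set. It is *equi-Lipschitz* on a set if its members have a common Lipschitz constant there.

**Definition 2.1.** A perturbation family $Q$ is *harmless* for a system if there are $\Lambda,\Delta>0$ such that to every $\epsilon>0$ there corresponds $\delta>0$ with the following property. Let $f\in\mathcal A$ and, for $i=1,\dots,n$, let

$$G_i=g_i+t_iq_i,\quad g_i\in\mathcal U(i,\Delta),\quad q_i\in Q,\quad |t_i|\le\Delta,\quad |c_i-\bar c_i|\le\Delta,\quad\lambda_i\ge\Lambda.$$

Put

$$\psi=f+\sum_{i=1}^n\lambda_i(G_i-c_i)^+,\qquad A=\{z:G_i(z)\le c_i,\ i=1,\dots,n\}.$$

Then for every $x$ with $\psi(x)\le\inf\psi+\delta$ there is $y\in A$ with $\|y-x\|\le\epsilon$ and $f(y)\le\inf_Af+\epsilon$.

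A function $q$ is harmless if $\{q\}$ is. Theorem 4.1 of [21] says that $q=0$ is harmless for every system with $n=1$. As in [21], the issue is the existence of one coefficient for all nearby problems, and it is this that our negative results rule out.

**Theorem 2.2.** *A perturbation family $Q$ on a Banach space is harmless for every system if and only if it is equi-Lipschitz on every bounded set. If it is not, then the property in Definition 2.1 already fails for a system with $n=1$, with convex objective functions $f$, and with $g_1\in\mathcal V(1,\Delta)$.*

The "if" part is the easy one. It extends [21, Theorem 4.1] to any number of constraints.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. A function $q$ is *$\omega$-continuous* on a set if $|q(x)-q(y)|/\omega(\|x-y\|)$ is bounded over distinct points $x,y$ of the set. For $\omega(t)=1/\log(2+1/t)$, every Hölder continuous function on a bounded set is $\omega$-continuous.

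**Theorem 2.3.**

(a) *If a perturbation family is harmless for every system with $n=1$ and Lipschitz objectives, then it is equi-Lipschitz on every weakly compact set.*

(b) *Let $X$ be nonreflexive and let $\omega$ be a modulus. There is a bounded, uniformly continuous, locally Lipschitz function on $X$ which is harmless for every system with Lipschitz objectives and is not $\omega$-continuous on $B(0,1)$.*

**Theorem 2.4.**

(a) *Let $\dim X<\infty$. If a perturbation family is harmless for every system with $n=1$, Lipschitz objectives and a continuous constraint, then it is equi-Lipschitz on every bounded set.*

(b) *Let $\dim X=\infty$ and let $\omega$ be a modulus. There is a bounded, uniformly continuous function on $X$ which is harmless for every system with Lipschitz objectives and continuous constraints and is not $\omega$-continuous on any ball.*

Closed balls of a reflexive space are weakly compact. Taking $\omega(t)=t$ we therefore obtain two characterizations.

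**Corollary 2.5.** *Consider continuous functions $q:X\to\mathbb R$ which are bounded on bounded sets.*

(a) *$X$ is reflexive if and only if every such $q$ which is harmless for all systems with Lipschitz objectives is Lipschitz on bounded sets.*

(b) *$X$ is finite-dimensional if and only if every such $q$ which is harmless for all systems with Lipschitz objectives and continuous constraints is Lipschitz on bounded sets.*

Applying Theorem 2.2 to the unit ball of a function space gives a lower bound for every norm in which stability holds.

**Corollary 2.6.** *Let $\mathcal P$ be a normed space of functions on $X$ whose unit ball is a perturbation family. Suppose that [21, Theorem 4.1] remains true, for all of its data, when elements of $\mathcal P$ of sufficiently small norm may be added to the constraint. Then for every $R>0$ there is $C_R$ such that*

$$|q(x)-q(y)|\le C_R\|q\|_{\mathcal P}\|x-y\|\qquad(q\in\mathcal P,\ x,y\in B(0,R)).$$

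For a continuous function $p$, let $\partial p(x)$ be its Fréchet subdifferential. It consists of the continuous linear functionals $x^*$ with $p(z)\ge p(x)+x^*(z-x)-o(\|z-x\|)$ as $z\to x$. We use the following known results.

**(F1)** [3] If $K\subset X$ is weakly compact, there are a reflexive space $Z$ and an injective bounded linear operator $T:Z\to X$ such that $K$ lies in the image of the unit ball of $Z$.

**(F2)** (Zagrodny's mean value theorem [18], in the form following from [14, Theorem 3.49].) Let $p$ be a continuous function on a reflexive space, let $a\ne b$ and let $\eta>0$. There are $x$ with $d(x,[a,b])<\eta$ and $x^*\in\partial p(x)$ such that $x^*(b-a)>p(b)-p(a)-\eta$.

**(F3)** Let $p$ be locally Lipschitz on an open ball $U$ of a separable Banach space, and let $|p(b)-p(a)|>M\|b-a\|$ for some $a,b\in U$. Then $p$ has a Gâteaux derivative of norm greater than $M$ at some point of $U$. Indeed, $p$ is Gâteaux differentiable outside a Gaussian null set [15]. By Fubini's theorem it is therefore Gâteaux differentiable almost everywhere on some arbitrarily close translates of $[a,b]$, and one integrates along such a translate.

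**(F4)** [11] If $X$ is not reflexive, there are sequences $(a_j)$ and $(a_k^*)$ in the unit balls of $X$ and $X^*$ with $a_k^*(a_j)=1/2$ for $k\le j$ and $a_k^*(a_j)=0$ for $k>j$.

**(F5)** (Josefson–Nissenzweig; see [4, Chapter XII].) If $\dim X=\infty$, the unit sphere of $X^*$ contains a weak* null sequence.

## 3. Auxiliary results

All our positive results are derived from the first lemma.

**Lemma 3.1.** *Let a system and a perturbation family $Q$ be given. Assume that there are $\sigma\in(0,-F(\theta)]$ and $L>0$ with the following property. For every $y\in X_0$ with $F(y)\le\sigma$ there are arbitrarily small $\tau>0$ for which some $z\in B^o$ satisfies*

$$F(z)\le-\sigma,\qquad h(z,y)\le L,\qquad |q(y+\tau(z-y))-q(y)|\le L\tau\quad(q\in Q).\tag{2}$$

*Then $Q$ is harmless for the system, with $\delta=\min\{\epsilon,1\}$.*

*Proof.* Let $S=\sup\{|q(x)|:q\in Q,\ x\in B^o\}$. Choose $\Delta,\Lambda>0$ such that

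$$(5+S+2M_0+L)\Delta\le\sigma/2,\qquad \Lambda\sigma/2>\max\{L+2M_0,\ \bar c_0+1-\inf\phi\}.\tag{3}$$

Take data as in Definition 2.1 and put $\xi_i=G_i-c_i$. Then

$$|\xi_i-(f_i-\bar c_i)|\le(3+S)\Delta\le\sigma/2\quad\text{on }D_i.\tag{4}$$

In particular $\theta\in A$, so $\inf\psi\le\bar c_0$.

Let $\psi(x)\le\inf\psi+\delta$. The function $\psi$ is lower semicontinuous and bounded below. Ekeland's principle gives $y$ with $\|y-x\|\le\delta$, $\psi(y)\le\psi(x)$ and

$$\psi(y)\le\psi(w)+\|w-y\|\quad(w\in X).\tag{5}$$

It suffices to show that $y\in A$, since then $f(y)=\psi(y)\le\inf_Af+\delta$.

We have $\phi(y)\le f(y)\le\psi(y)\le\bar c_0+1$. Hence $y\in B^o$, $y\in X_0$ and, by (3), $\xi_i(y)\le\sigma/2$ for all $i$. Thus $y\in\bigcap_iD_i$, and $F(y)\le\sigma$ by (4).

Suppose that $\xi_j(y)>0$ for some $j$. Take $\tau<1$ and $z$ satisfying (2), with $\tau$ so small that $\tau\sigma/2\le\xi_j(y)$ and (1) holds on $B(y,2M_0\tau)$. Put $w=y+\tau(z-y)$. Let $\tilde g_i$ be the convex function associated with $g_i$. By (2)–(4),

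$$\begin{aligned}
\xi_i(w)-\xi_i(y)&\le\tau\,[\tilde g_i(z)-\tilde g_i(y)+(2M_0+L)\Delta]\\
&\le\tau\,[f_i(z)-f_i(y)+(2+2M_0+L)\Delta]\\
&\le\tau\,[-\xi_i(y)-\sigma/2].
\end{aligned}$$

Therefore $\xi_i(w)^+\le\xi_i(y)^+$ for all $i$, and $\xi_j(w)^+\le\xi_j(y)-\tau\sigma/2$. Also $f(w)-f(y)\le h(w,y)\le\tau h(z,y)\le\tau L$. Now (5) gives

$$0\le\tau(L+2M_0-\Lambda\sigma/2),$$

contrary to (3). ∎

The second lemma is our test for failure.

**Lemma 3.2.** *Consider a perturbation family $Q$ and a system with $n=1$ and $\bar c_1=0$. Let $\Delta_k,t_k,c_k\to0$, $g_k\in\mathcal V(1,\Delta_k)$, $q_k\in Q\cup(-Q)$ and $G_k=g_k+t_kq_k$. Assume that for each $k$ there are $f^{(k)}\in\mathcal A$, a Lipschitz function $m_k\le f^{(k)}$ on $X$, and a point $y_k$ such that*

$$f^{(k)}(y_k)+k\,(G_k(y_k)-c_k)^+<\inf\{m_k(z):G_k(z)\le c_k\}.\tag{6}$$

*Then $Q$ is not harmless for the system.*

*Proof.* Given $\Lambda$ and $\Delta$, the $k$th data with the coefficient $k$ are admitted in Definition 2.1 once $k$ is large. For every $\delta>0$, the corresponding function $\psi$ has a $\delta$-approximate minimizer $x$ with $m_k(x)\le\psi(x)\le\psi(y_k)$. By (6) and the Lipschitz property of $m_k$, the distance from $x$ to the feasible set exceeds a positive number $\epsilon$ independent of $\delta$. ∎

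We shall have a convex lower semicontinuous $f_1$, a point $\theta$ with $f_1(\theta)=-1$, and a bounded sequence $(y_k)$. We then choose $R$ bounding $\|\theta\|$ and all $\|y_k\|$, and set

$$\phi=\|\cdot\|-R,\qquad\bar c_0=2R,\qquad\bar c_1=0,\qquad M_0=3R+9.\tag{7}$$

With $X_0=B^o$ and $h(z,y)=\|z-y\|$ this is a system with Lipschitz objectives, and $\|\cdot-y_k\|\in\mathcal A$ for all $k$.

The third lemma produces the Slater point. Let $Y$ be a separable or reflexive Banach space, let $(x_k)$ be bounded in $Y$, and let $x_k^*\in Y^*$ satisfy $0<\|x_k^*\|\to\infty$. Put

$$\ell_k(z)=x_k^*(z-x_k)/\|x_k^*\|.$$

We say that $(x_k,x_k^*)$ has *index* $\alpha$ if $\ell(z)=\lim_k\ell_k(z)$ exists for all $z\in Y$ and $\ell(x_j)\to\alpha$. The function $\ell$ is then affine and continuous.

The dual ball is weak* sequentially compact, so some subsequence has an index. Further subsequences have the same index. If $x_k\to x_\infty$ weakly, then $\alpha=\ell(x_\infty)$.

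**Lemma 3.3.** *Let $(x_k,x_k^*)$ have index $\alpha\ge0$. After passing to a subsequence, there are $\theta\in Y$ and positive numbers $t_k\to0$ such that the functionals $v_k=t_kx_k^*$ satisfy*

$$v_k(\theta-x_k)\ge1,\qquad v_k(x_j-x_k)\ge-1/j\quad(j\le k).\tag{8}$$

*If $(x_k)$ converges weakly, we can also arrange that*

$$v_k(x_j-x_k)\ge-1/k\quad(j>k).\tag{9}$$

*If $\dim Y<\infty$, the sequence $(v_k)$ can be taken bounded.*

*Proof.* Inequalities of the form (8), (9) survive passage to a subsequence, because renumbering can only decrease the indices. Conditions involving $x_\infty$ are imposed only when $x_k\to x_\infty$ weakly.

*Case 1: $\ell\not\equiv0$.* Either $\ell$ is nonconstant or $\ell\equiv\alpha>0$. So there are $\theta\in Y$ and $s>0$ with $s\ell(\theta)=2$. Since $\alpha\ge0$, we can select a subsequence inductively so that

$$s\ell(x_k)>-\frac1k,\qquad s\ell_k(\theta)\ge1,\qquad s\ell_k(x_j)>-\frac1j\ \ (j<k),\qquad s\ell_k(x_\infty)>-\frac1k.$$

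Put $t_k=s/\|x_k^*\|$. Then (8) holds and $\|v_k\|=s$. If $\dim Y<\infty$, the linear part of $\ell$ has norm one, so this case always occurs.

*Case 2: $\ell\equiv0$.* Select a subsequence inductively so that $\|x_k^*\|\ge4^k$ and $2^k|\ell_k(x_j)|<1/k$ for $j<k$ and for $j=\infty$. Put $t_k=2^k/\|x_k^*\|$. Then $t_k\to0$, the second inequality in (8) holds, and $\|v_k\|=2^k$.

By the uniform boundedness principle there is $e\in Y$ with $\sup_kv_k(e)=\infty$. Put $\theta=x_1+e$. Then $v_k(\theta-x_k)\ge v_k(e)-1$. Keeping only those $k$ for which $v_k(e)\ge2$, we obtain (8).

If $x_k\to x_\infty$ weakly, then in both cases $v_k(x_\infty-x_k)>-1/k$. For fixed $k$, inequality (9) thus holds for all large $j$. A further subsequence satisfies it for all $j>k$. ∎

Whenever (8) and (9) hold, we define convex lower semicontinuous functions on $Y$ by

$$H(z)=\max\Big\{-1,\ \sup_k\big[v_k(x_k-z)-\tfrac1k\big]\Big\},\qquad H_k(z)=\max\big\{H(z)-\tfrac1k,\ v_k(x_k-z)\big\}.\tag{10}$$

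Inequalities (8) and (9) give $H(\theta)=-1$ and $H(x_k)\le1/k$. Consequently

$$H-\tfrac1k\le H_k\le H+\tfrac1k,\qquad H_k(x_k)=0,\qquad H_k(z)\ge-v_k(z-x_k).\tag{11}$$

## 4. Proof of Theorem 2.3

**Part (a).** Suppose that $Q$ is not equi-Lipschitz on a weakly compact set $K$. We construct a system for which $Q$ is not harmless.

*Step 1: large subgradients.* There are $q_k\in Q$ and distinct $a_k,b_k\in K$ with $q_k(b_k)-q_k(a_k)\ge k^2\|b_k-a_k\|$. The set $K$ remains weakly compact when we adjoin $0$ and the vectors $(b_k-a_k)/(k\|b_k-a_k\|)$. Apply (F1) to the enlarged set and put $p_k=q_k\circ T$.

Since $\|T^{-1}(b_k-a_k)\|_Z\le k\|b_k-a_k\|$, the function $p_k$ has a difference quotient at least $k$ on the unit ball of $Z$. By (F2) there are a bounded sequence $(x_k)$ in $Z$ and $x_k^*\in\partial p_k(x_k)$ with $\|x_k^*\|\to\infty$. We may assume that $x_k\to x_\infty$ weakly and that $(x_k,x_k^*)$ has an index $\alpha$.

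*Step 2: the sign of the index.* Suppose that $\alpha<0$ and put $e_k=x_k-x_\infty$. Then $x_k^*(e_k)\to\infty$. For large $k$ choose $\tau_k\in(0,1/k)$ with

$$p_k(x_k+\tau_ke_k)-p_k(x_k)\ge\tau_kx_k^*(e_k)/2.$$

Apply (F2) to $-p_k$ with $a=x_k+\tau_ke_k$ and $b=x_k$. We obtain $z_k$ and $z_k^*\in\partial(-p_k)(z_k)$ with

$$\|z_k-x_k\|_Z\to0,\qquad z_k^*(x_\infty-x_k)\ge x_k^*(e_k)/3\to\infty.$$

Hence $\|z_k^*\|\to\infty$, $z_k\to x_\infty$ weakly, and

$$z_k^*(x_\infty-z_k)/\|z_k^*\|\ge-\|z_k-x_k\|_Z.$$

So a subsequence of $(z_k,z_k^*)$ has nonnegative index. Allowing $q_k\in Q\cup(-Q)$, we may therefore assume that $\alpha\ge0$.

*Step 3: the constraint.* Apply Lemma 3.3 in $Z$, denote the resulting point by $\theta_Z$, and form the functions (10). Let $C$ be a closed ball of $Z$ containing $\theta_Z$ and all $x_k$. Define

$$f_1(Tz)=H(z),\qquad g_k(Tz)=H_k(z)+\tfrac1k\|z-x_k\|_Z\qquad(z\in C),$$

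and let $f_1=g_k=\infty$ outside $T(C)$.

These functions are convex. Their sublevel sets are images under $T$ of weakly compact sets, so they are lower semicontinuous on $X$. Put $\theta=T\theta_Z$ and $y_k=Tx_k$, and take the system with Lipschitz objectives given by (7). By (11),

$$g_k\in\mathcal V\big(1,(1+\operatorname{diam}C)/k\big).$$

*Step 4: $y_k$ is a local minimizer of $G_k=g_k+t_kq_k$ in $X$.* Put

$$r_k(z)=t_kq_k(Tz)-t_kq_k(y_k)-v_k(z-x_k).$$

By (11),

$$G_k(Tz)-G_k(y_k)\ge r_k(z)+\tfrac1k\|z-x_k\|_Z\qquad(z\in C).\tag{12}$$

If the claim fails, there are $w_m\in C$ with $Tw_m\to y_k$ at which the right-hand side of (12) is negative. Since $C$ is weakly compact and $T$ is injective, $w_m\to x_k$ weakly. Together with the continuity of $q_k$ on $X$, this gives $r_k(w_m)\to0$.

Now $\|w_m-x_k\|_Z<-k\,r_k(w_m)$, so $w_m\to x_k$ in norm. The inequality $r_k(w_m)<-\|w_m-x_k\|_Z/k$ then contradicts $v_k\in\partial(t_kp_k)(x_k)$.

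*Step 5: conclusion.* Choose $\rho_k\in(0,1)$ with $G_k\ge G_k(y_k)$ on $B(y_k,\rho_k)$, and put

$$c_k=G_k(y_k)-\frac{\rho_k}{2k},\qquad f^{(k)}=m_k=\|\cdot-y_k\|.$$

Since $G_k(y_k)=t_kq_k(y_k)$, we have $c_k\to0$. The left-hand side of (6) equals $\rho_k/2$, and the right-hand side is at least $\rho_k$. Lemma 3.2 completes the proof of (a).

**Part (b).** With the sequences from (F4), put $u_k=a_{2k}^*$ and $b_k=(a_{2k-1}+a_{2k})/2$. Then

$$u_k(b_j-b_k)=\tfrac14\operatorname{sign}(j-k).$$

Let $r_k=2^{-k-4}$ and $B_k=B(b_k,r_k)$. For $j\ne k$ we get

$$\operatorname{sign}(j-k)\,u_k(y'-y)\ge1/8\qquad(y\in B_k,\ y'\in B_j).\tag{13}$$

In particular the balls $B_k$ are at mutual distance at least $1/8$. Choose $\eta_k\in(0,r_k/4]$ with $k\,\omega(2\eta_k)\le r_k/2$, and define

$$q(x)=\sum_{k=1}^\infty\min\Big\{(r_k-\|x-b_k\|)^+,\ \frac{2r_k}{\eta_k}|u_k(x-b_k)|\Big\}.$$

The $k$th term is Lipschitz, is bounded by $r_k$, and vanishes outside $B_k$. Hence $q$ is bounded, uniformly continuous and locally Lipschitz.

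The points $b_k$ and $b_k+\eta_k(b_{k+1}-b_k)$ lie in $B(0,1)$ at distance at most $2\eta_k$. The values of $q$ at these points are $0$ and $r_k/2$. So $q$ is not $\omega$-continuous on $B(0,1)$.

Consider a system with Lipschitz objectives. We verify the assumption of Lemma 3.1. The function $h$ is bounded, so only the first and last inequalities in (2) need attention. Put

$$s=\frac1{16M_0+1},\qquad\sigma=-\frac{sF(\theta)}2,\qquad C=\{y\in B^o:F(y)\le\sigma\}.$$

Let $J=\{k:B_k\cap C\ne\emptyset\}$. Let $J_0$ consist of the least and the greatest element of $J$, as far as these exist. Take $y\in C$.

Suppose that $y$ lies in no $B_k$, or in a ball $B_k$ with $k\in J_0$. Since $J_0$ is finite, $q$ is Lipschitz near $y$ with a constant independent of $y$. We take $z=\theta$.

Otherwise $y\in B_k$, and there are $i<k<j$ and points $y^-\in C\cap B_i$, $y^+\in C\cap B_j$. Put $z^\pm=s\theta+(1-s)y^\pm\in B^o$. Then $F(z^\pm)\le sF(\theta)+\sigma=-\sigma$. By (13),

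$$\pm u_k(z^\pm-y)\ge(1-s)/8-2M_0s=0.$$

Hence some $z\in[z^-,z^+]$ satisfies $u_k(z-y)=0$, and $F(z)\le-\sigma$ by convexity. Near $y$ only the $k$th term of $q$ is present, and $u_k$ is constant on $[y,z]$. Therefore, for small $\tau$,

$$|q(y+\tau(z-y))-q(y)|\le\tau\|z-y\|\le2M_0\tau.$$

By Lemma 3.1, $q$ is harmless. ∎

## 5. Proof of Theorem 2.4

**Part (a).** Suppose that $Q$ is not equi-Lipschitz on some bounded set. Repeat the proof of Theorem 2.3(a) with $Z=X$, with $T$ the identity, and with $C=X$.

By Lemma 3.3 the $v_k$ are bounded, so $f_1=H$ is finite and Lipschitz on $X$. We have $g_k\in\mathcal V(1,(1+2M_0)/k)$. Step 4 follows directly from (12) and $v_k\in\partial(t_kq_k)(x_k)$. Step 5 is unchanged.

**Part (b).** *Step 1: a triangular system.* Let $(u_k)$ be given by (F5). If $W\subset X^*$ is a finite-dimensional subspace, then $d(u_k,W)>1/3$ for all large $k$. Otherwise, along a subsequence, nearest points in $W$ would converge to some $w$ with $\limsup\|w-u_k\|\le1/3$. Then $\|w\|\ge2/3$, whereas weak* lower semicontinuity of the norm gives $\|w\|\le1/3$.

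We may thus assume that each $u_k$ is at distance greater than $1/3$ from the span of its predecessors. By the Hahn–Banach theorem, this distance is the norm of $u_k$ on $\bigcap_{j<k}\ker u_j$. So there are $e_k\in X$ with

$$\|e_k\|\le3,\qquad u_k(e_k)=1,\qquad u_j(e_k)=0\quad(j<k).\tag{14}$$

*Step 2: the function.* Fix a compact nowhere dense set $K\subset[0,1]$ which contains $0$ and $1$ and has Lebesgue measure $|K|>0$. Put

$$\chi(s)=|K\cap(-\infty,s]|/|K|.$$

This function is Lipschitz, takes values in $[0,1]$, and is constant on every interval disjoint from $K$. Also $\chi(0)=0$ and $\chi(1)=1$.

We choose numbers $\rho_k,\eta_k$ and sets $K_k=\eta_kK$ inductively. Given $K_1,\dots,K_{k-1}$, take $\rho_k\in(0,1]$ such that

$$\max_{|s'-s|\le k^{-2}}d(s',K_j)\ge\rho_k\qquad(s\in\mathbb R,\ j<k).\tag{15}$$

This is possible because the left-hand side is positive, is continuous in $s$, and tends to infinity with $|s|$. Then take $\eta_k\in(0,1/k]$ with $k\,\omega(3\eta_k)\le2^{-k}\rho_k$.

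Put $\chi_k(s)=\chi(s/\eta_k)$ and $\pi_1=1$, and define

$$\pi_k(x)=\min\Big\{1,\ \min_{j<k}d(u_j(x),K_j)\Big\}\quad(k\ge2),\qquad q(x)=\sum_{k=1}^\infty2^{-k}\pi_k(x)\,\chi_k(u_k(x)).$$

Each $\pi_k$ is $1$-Lipschitz. The series converges uniformly and has Lipschitz terms, so $q$ is bounded and uniformly continuous.

*Step 3: $q$ is not $\omega$-continuous on any ball.* Fix $x\in X$ and $k\ge2$. Add to $x$, in this order, multiples of $e_1,\dots,e_{k-1}$ with coefficients of absolute value at most $k^{-2}$. By (14) and (15), they can be chosen so that the resulting point $x'$ satisfies $\pi_k(x')\ge\rho_k$. Clearly $\|x'-x\|\le3/k$. Put

$$y_k=x'-u_k(x')e_k,\qquad y_k'=y_k+\eta_ke_k.$$

Since $|u_k(x')|\le|u_k(x)|+3/k$, both points tend to $x$ as $k\to\infty$.

By (14), the terms of $q$ with index less than $k$ agree at these two points, and $\pi_k(y_k)=\pi_k(y_k')\ge\rho_k$. The terms with index greater than $k$ vanish at both points, because $u_k(y_k)=0$ and $u_k(y_k')=\eta_k$ belong to $K_k$. Hence

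$$q(y_k')-q(y_k)\ge2^{-k}\rho_k\ge k\,\omega(\|y_k'-y_k\|).$$

*Step 4: at each scale at most one term is steep.* For $y\in X$ and $r>0$, let $k=k(y,r)$ be the least index with $d(u_k(y),K_k)\le r$. Put $k=\infty$ if there is none. We claim that

$$|q(w)-q(y)|\le2r+|\chi_k(u_k(w))-\chi_k(u_k(y))|\qquad(w\in B(y,r)),\tag{16}$$

where the last term is omitted if $k=\infty$.

For $j<k$ the function $\chi_j\circ u_j$ is constant on $B(y,r)$, so the $j$th term changes by at most $2^{-j}r$. For $j>k$ we have $0\le\pi_j\le2r$ on $B(y,r)$, so the $j$th term changes by at most $2^{1-j}r$. The $k$th term changes by at most $2^{-k}r$ plus the last term of (16). Summing proves the claim.

*Step 5: $q$ is harmless.* Consider a system with Lipschitz objectives and continuous constraints. Put $\sigma=-F(\theta)/2$ and choose $\beta\in(0,1)$ with $F\le-\sigma$ on $B(\theta,\beta)\subset B^o$. Choose $N$ such that $\eta_k+|u_k(\theta)|\le\beta/6$ for $k>N$. Let $L_N$ be a common Lipschitz constant of $\chi_1,\dots,\chi_N$.

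Let $y\in B^o$ and $0<\tau\le\beta/(12M_0)$. Put $r=2M_0\tau$ and $k=k(y,r)$. If $k\le N$ or $k=\infty$, take $z=\theta$. Otherwise take

$$z=\theta+u_k(y-\theta)e_k.$$

In the latter case $u_k(z)=u_k(y)$, and

$$\|z-\theta\|\le3(r+\eta_k+|u_k(\theta)|)\le\beta.$$

In all cases $F(z)\le-\sigma$, and (16) gives

$$|q(y+\tau(z-y))-q(y)|\le(2+L_N)\,2M_0\tau.$$

Since $h$ is bounded, Lemma 3.1 applies. ∎

## 6. Proof of Theorem 2.2

If $Q$ is equi-Lipschitz on bounded sets, Lemma 3.1 applies to every system with $z=\theta$ and $\sigma=-F(\theta)$, because $\sup_{y\in X_0}h(\theta,y)<\infty$.

Suppose now that $Q$ is not equi-Lipschitz on an open ball $U$ centered at $0$. If $Q$ fails to be equi-Lipschitz on some weakly compact set, Section 4 provides the required system. We therefore assume that $Q$ is equi-Lipschitz on all weakly compact sets. Each $q\in Q$ is then locally Lipschitz, since pairs of points converging to one point form, together with that point, a compact set.

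*Step 1: large derivatives.* Choose $q_k\in Q$ and pairs of points of $U$ at which $q_k$ has a difference quotient greater than $k$. Let $Y$ be the closed linear span of all these points. By (F3) there are $x_k\in U\cap Y$ at which $q_k|_Y$ has a Gâteaux derivative $x_k^*$ with $\|x_k^*\|>k$.

The sequence $(x_k)$ has no weakly convergent subsequence. To see this, choose $x_k'$ with

$$0<\|x_k'-x_k\|<1/k,\qquad |q_k(x_k')-q_k(x_k)|>k\|x_k'-x_k\|.$$

A weakly convergent subsequence, the corresponding points $x_k'$ and the limit would form a weakly compact set on which $Q$ is not equi-Lipschitz.

Pass to a subsequence having an index. Replacing all $q_k$ by $-q_k$ changes the sign of the index, so we may assume that it is nonnegative. Lemma 3.3 yields $\theta$, $t_k$ and $v_k$ satisfying (8).

*Step 2: obtaining (9).* By the Eberlein–Šmulian theorem, $(x_k)$ has a weak* cluster point $x^{**}\in Y^{**}\setminus Y$. Put $E_k=\operatorname{span}\{\theta,x_1,\dots,x_k\}$. This space is weak* closed in $Y^{**}$, so some element of $Y^*$ vanishes on $E_k$ and is not annihilated by $x^{**}$. Adding a multiple of this element to $v_k$, we arrange that

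$$x^{**}(v_k)=v_k(x_k).$$

This affects neither $v_k|_{E_k}$ nor (8).

Since $x^{**}$ is a cluster point, for any finite set of indices $k$ there are arbitrarily large $j$ with $|v_k(x_j-x_k)|<1/k$ for all $k$ in that set. Hence a subsequence satisfies (9). We renumber the spaces $E_k$ along with it. They remain finite-dimensional and increasing, and $\theta,x_k\in E_k$.

*Step 3: the constraint.* Let $f_1$ and $g_k$ be the functions $H$ and $H_k$ of (10), extended by $\infty$ outside $Y$. Put $G_k=g_k+t_kq_k$ and

$$r_k(z)=t_kq_k(z)-t_kq_k(x_k)-v_k(z-x_k)\qquad(z\in Y).$$

On $E_k$ the functional $v_k$ is still the Gâteaux derivative of $t_kq_k$ at $x_k$. For a locally Lipschitz function on a finite-dimensional space, a Gâteaux derivative is a Fréchet derivative. So there is $\rho_k\in(0,1)$ with $r_k\ge-\rho_k/(8k)$ on the compact set $K_k=E_k\cap B(x_k,\rho_k)$.

By continuity and compactness there is $\beta_k\in(0,\rho_k/2)$ such that

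$$r_k(z)>-\frac{\rho_k}{4k}\qquad\text{whenever } z\in Y \text{ and } d(z,K_k)<\beta_k.$$

Put $c_k=t_kq_k(x_k)-\rho_k/(4k)$, so that $c_k\to0$. By (11),

$$G_k(z)-c_k\ge r_k(z)+\frac{\rho_k}{4k}\qquad(z\in Y).$$

Every $z$ with $G_k(z)\le c_k$ therefore satisfies $d(z,K_k)\ge\beta_k$. Consequently either $\|z-x_k\|\ge\rho_k/2$ or $d(z,E_k)\ge\beta_k$. With $N_k=\rho_k/\beta_k$ we obtain

$$m_k(z):=\|z-x_k\|+N_k\,d(z,E_k)\ge\rho_k/2\qquad\text{whenever } G_k(z)\le c_k.\tag{17}$$

*Step 4: the objective functions.* Define on $X$

$$P_k(z)=\sup_{j\ge k}N_j\,d(z,E_j),\qquad f^{(k)}(z)=\|z-x_k\|+P_k(z).$$

These functions are convex and lower semicontinuous. They all have the same domain, the linear subspace $\operatorname{dom}P_1$. Moreover

$$0\le P_k\le P_1,\qquad P_k(\theta)=P_k(x_k)=0,\qquad f^{(k)}\ge m_k.$$

Use (7) with $y_k=x_k$, and put

$$X_0=B^o\cap\operatorname{dom}P_1,\qquad h(z,y)=\sup_k\big(f^{(k)}(z)-f^{(k)}(y)\big)\qquad(z\in B^o,\ y\in X_0).$$

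The function $h(\cdot,y)$ is convex and vanishes at $y$, and $h(z,y)\le2M_0+P_1(z)$. Thus we have defined a system. It satisfies $f^{(k)}\in\mathcal A$ and $g_k\in\mathcal V(1,1/k)$ for all $k$.

The left-hand side of (6) equals $\rho_k/4$. By (17), the right-hand side is at least $\rho_k/2$. Lemma 3.2 shows that $Q$ is not harmless for this system. ∎

## References

[1] J. M. Borwein, S. Fitzpatrick, J. Vanderwerff: Examples of convex functions and classifications of normed spaces, J. Convex Analysis 1 (1994) 61–73.

[2] J. V. Burke: An exact penalization viewpoint of constrained optimization, SIAM J. Control Optim. 29 (1991) 968–998.

[3] W. J. Davis, T. Figiel, W. B. Johnson, A. Pełczyński: Factoring weakly compact operators, J. Funct. Anal. 17 (1974) 311–327.

[4] J. Diestel: Sequences and Series in Banach Spaces, Springer, New York (1984).

[5] M. V. Dolgopolik: A unifying theory of exactness of linear penalty functions, Optimization 65 (2016) 1167–1202.

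[6] A. L. Dontchev, A. S. Lewis, R. T. Rockafellar: The radius of metric regularity, Trans. Amer. Math. Soc. 355 (2003) 493–517.

[7] I. Ekeland: On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[8] I. I. Eremin: The penalty method in convex programming, Sov. Math., Dokl. 8 (1966) 459–462.

[9] H. Gfrerer, A. Y. Kruger: The radius of metric regularity revisited, arXiv:2210.13790 (2022).

[10] P. Holický, O. Kalenda, L. Veselý, L. Zajíček: Quotients of continuous convex functions on nonreflexive Banach spaces, arXiv:0706.0633 (2007).

[11] R. C. James: Weak compactness and reflexivity, Israel J. Math. 2 (1964) 101–119.

[12] A. Y. Kruger, M. A. López, M. A. Théra: Perturbation of error bounds, Math. Program. 168 (2018) 533–554.

[13] A. Y. Kruger, H. V. Ngai, M. Théra: Stability of error bounds for convex constraint systems in Banach spaces, SIAM J. Optim. 20 (2010) 3280–3296.

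[14] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation, I: Basic Theory, Springer, Berlin (2006).

[15] R. R. Phelps: Gaussian null sets and differentiability of Lipschitz map on Banach spaces, Pacific J. Math. 77 (1978) 523–531.

[16] S. M. Robinson: An application of error bounds for convex programming in a linear space, SIAM J. Control 13 (1975) 271–273.

[17] Z. Wei, M. Théra, J.-C. Yao: Perturbation analysis of error bounds for convex functions on Banach spaces, arXiv:2410.03687 (2024).

[18] D. Zagrodny: Approximate mean value theorem for upper subderivatives, Nonlinear Anal. 12 (1988) 1413–1428.

[19] W. I. Zangwill: Nonlinear programming via penalty functions, Management Sci. 13 (1967) 344–358.

[20] A. J. Zaslavski: Existence of approximate exact penalty in constrained optimization, Math. Oper. Res. 32 (2007) 484–495.

[21] A. J. Zaslavski: Existence of exact penalty and its stability for inequality-constrained optimization problems, J. Convex Analysis 16 (2009) 261–276.

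[22] A. J. Zaslavski: Stability of exact penalty for nonconvex inequality-constrained minimization problems, Taiwanese J. Math. 14 (2010) 1–19.
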